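# The Limits of Marginal Checking for MAP Inference in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

### Abstract

The exact and anytime maximum a posteriori (MAP) solver of Mei, Jiang, and Tu learns about a sum-product network (SPN) only through passes that compute a marginal and its first derivatives. We determine how good any solver of this kind can be on $n$ binary variables, with no complexity assumption. With $Q=2^q$ passes over an SPN of at most $s$ bits, where $s\ge n^5$ and $s^2\le Q\le 2^{n/16}$, the best approximation factor is $2^{n-\Theta(q\log(n/q))}$. In particular, every such solver making polynomially many passes fails badly on some SPN with $O(n^3)$ arcs: a sample of probability $n^{-O(\log n)}$ exists, but the solver almost always returns one of probability exactly $2^{-n}$. The lower bound survives calls to the $K$-Best Tree method. For exact MAP on polynomial-size SPNs, the optimal number of passes is $(3/2)^n$ up to polynomial factors. Our upper bounds count passes only and are not computationally efficient.

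## Introduction

An SPN yields any marginal probability in linear time (Poon and Domingos 2011), so marginals are a natural guide in the search for a most probable sample. Mei, Jiang, and Tu (2018) built an exact MAP solver on this idea. It prunes by Marginal Checking and Forward Checking, and it orders branches by their marginals. In their experiments it often found good samples even when stopped early. We ask what better pruning and ordering rules could guarantee.

Previous work shows that approximating MAP to $2^{s^\epsilon}$ is NP-hard for input size $s$ and fixed $\epsilon<1$ (Conaty, Mauá, and de Campos 2017; Mei, Jiang, and Tu 2018). On the other side, fixing each of $n$ binary variables in turn to its more probable value gives the factor $2^n$. A sample of probability $p$ can also be found in time polynomial in the input size and $1/p$, as de la Higuera and Oncina (2011) showed for automata and grammars. Shorvon, Mallmann-Trenn, and Watson (2026) proved lower bounds for solvers that draw samples and evaluate single points. Marginals are much more informative: a spike on a uniform background, however small, is located by the one-variable marginals. Anari, Gao, and Rubinstein (2024) proved a lower bound against arbitrary marginal queries, for the different task of sampling in few parallel rounds.

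In this paper, we study all solvers that see an SPN over binary variables only through marginals and their derivatives. For the lower bounds, we construct small SPNs that contain a heavy sample and yet answer almost every query exactly as the uniform distribution does. They force a factor $2^{n-O(\log^2 n)}$ on any such solver that makes polynomially many passes. A simpler construction forces $2^{n-O(\log^3 n)}$ on a known graph with $O(n\log^2 n)$ arcs. For the upper bounds, we give a solver, efficient in passes but not in time, that matches the first construction for all budgets from a sufficiently large polynomial up to exponential. We also find the optimal exponential base for exact inference. To our knowledge, the trade-off between marginal queries and MAP approximation had not been determined before.

## Background

Variables $\mathbf X=\{X_1,\dots,X_n\}$ are binary, a *sample* is a point of $\{0,1\}^n$, and logarithms have base 2. A *subcube* $\mathcal X$ is obtained by fixing some variables. For a function $F$ on samples, $F(\mathcal X):=\sum_{\mathbf x\in\mathcal X}F(\mathbf x)$. If $F$ is defined on only some variables, we first project $\mathcal X$ onto them. We write $U$ for the uniform distribution, and $U_V$ for the uniform distribution on a set $V$ of variables.

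### Sum-product networks

An SPN $\mathcal S$ is a rooted acyclic graph of products and nonnegatively weighted sums, with indicators $\lambda_{X=x}$ as leaves. Children of a sum involve the same variables, and children of a product involve disjoint variables. We identify $\mathcal S$ with the function it defines on samples, and call it *normalized* if this function sums to 1. Its *size* $|\mathcal S|$ is its number of arcs. Its *length* is the number of bits in a standard encoding with rational weights.

We consider maximizing $\mathcal S(\mathbf x)$. General MAP reduces to this by the procedure MAP2MAX of Mei, Jiang, and Tu (2018), which deletes the nodes without query variables and absorbs their values into the weights. A sample $\hat{\mathbf x}$ *achieves factor* $\rho$ if $\rho\,\mathcal S(\hat{\mathbf x})\ge\max_{\mathbf x}\mathcal S(\mathbf x)$.

### Marginal solvers

**Definition 1** (Marginal Solver)**.** A *pass* sets each indicator to 0 or 1 and returns the value of the SPN and its $2n$ first derivatives. A *marginal solver* is given $n$ and a bound on the length, makes passes, and outputs a sample. It may be adaptive and randomized, and its other computation is unlimited.

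Each number returned by a pass is either identically zero or equal to $\mathcal S(\mathcal X)$ for a subcube determined by the pass (Darwiche 2003). The solver of Mei, Jiang, and Tu (2018) with a random initial sample is a marginal solver. Marginal Checking, Forward Checking and Ordering read only these numbers, and Stage only makes passes cheaper. Their Beam Search is also a marginal solver. So is any method based on drawing and evaluating samples, since $n$ passes suffice to draw one.

## Theoretical results

### Hidden networks

**Definition 2** (Hidden Network)**.** A random SPN $\mathcal S$ is *$\delta$-hidden* if $\Pr[\mathcal S(\mathcal X)\ne U(\mathcal X)]\le\delta$ for every subcube $\mathcal X$.

**Lemma 1.** *Let $\mathcal S$ be $\delta$-hidden. For every marginal solver making at most $Q\ge1$ passes, there is a realization of $\mathcal S$ on which the output has value exactly $2^{-n}$ with probability at least $1-(2n+2)Q\delta$.*

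*Proof.* Fix the solver's coins and run it on $U$. Its passes and output determine at most $(2n+2)Q$ subcubes. If $\mathcal S$ agrees with $U$ on all of them, the run on $\mathcal S$ is identical and its output has value $2^{-n}$. Apply a union bound and average over the coins. $\square$

We now hide a heavy sample. We use an observation that also underlies the lower bound of Anari, Gao, and Rubinstein (2024): random constraints look uniform to a query that fixes few variables, and are violated by a query that fixes many. We need every query, whatever its size, to receive the uniform answer. We therefore write $\mathcal S-U$ as a sum of signed terms, one for each scale, so that each term almost always vanishes for one of these two reasons.

**Lemma 2.** *Let $k\ge1$ and $m=\lceil\log n\rceil+1$. There is a fixed graph with $O(nkm)$ arcs and random weights such that the resulting SPN is normalized, is $(m+1)(2/3)^{k+1}$-hidden, and always has a sample of probability at least $(n+1)^{-k(m+1)}$.*

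*Proof.* Choose a uniform sample $\mathbf z$, and let $\Delta_V$ be the point mass at its restriction to $V$. Independently put each variable in $V_0$ with probability $2^{-m}$, and in $V_j$ with probability $\pi_j=2^{j-1-m}$ for $1\le j\le m$. For $j\ge1$, a variable also lies in $V_{<j}:=V_0\cup\dots\cup V_{j-1}$ with probability $\pi_j$.

For nonempty $T\subseteq V_j$, let $O_T$ be uniform on the assignments to $V_j$ that differ from $\mathbf z$ at an odd number of variables of $T$. Define

$$\Phi_j=\sum_{T\subseteq V_j,\ 1\le|T|\le k}O_T,\qquad \gamma_j=\frac{\Delta_{V_j}+\Phi_j}{N_j},$$

where $N_j\le(n+1)^k$ normalizes $\gamma_j$. This way of cancelling biases is due to Alon, Goldreich, and Mansour (2003). For $1\le|T|\le k$, the character $\prod_{X_i\in T}(-1)^{x_i+z_i}$ has mean $1$ under $\Delta_{V_j}$, mean $-1$ under $O_T$, and mean $0$ under the other components. Hence $\gamma_j$ is uniform on every set of at most $k$ variables.

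Put $c_j=\prod_{i<j}N_i^{-1}$ and

$$\mathcal S=c_{m+1}\Delta_{\mathbf X}+\sum_{j=0}^m c_{j+1}\,\Delta_{V_{<j}}\Phi_j\,U_{V_{>j}}.\tag{1}$$

Then $\mathcal S(\mathbf z)\ge c_{m+1}\ge(n+1)^{-k(m+1)}$. Since $c_j\gamma_j=c_{j+1}(\Delta_{V_j}+\Phi_j)$, telescoping gives

$$\mathcal S-U=\sum_{j=0}^m c_j\,\Delta_{V_{<j}}(\gamma_j-U_{V_j})\,U_{V_{>j}}.\tag{2}$$

In particular, $\mathcal S$ is normalized.

Fix a subcube. Term $j$ of Eq. 2 vanishes on it unless it fixes more than $k$ variables of $V_j$ and agrees with $\mathbf z$ on $V_{<j}$. For $j\ge1$, call a fixed variable a *hit* if it lies in $V_j$, and a *conflict* if it lies in $V_{<j}$ and disagrees with $\mathbf z$. These events have probabilities $\pi_j$ and $\pi_j/2$. Given the set of variables that are one or the other, each is independently a hit with probability $2/3$. So the probability of more than $k$ hits and no conflict is at most $(2/3)^{k+1}$. For $j=0$, we have $\Pr[|V_0|>k]\le(n2^{-m})^{k+1}\le2^{-k-1}$. A union bound proves the hiding claim.

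Each summand of Eq. 1 is computed by scanning $X_1,\dots,X_n$ while recording how many variables have been put in $T$ and the parity so far. This takes $O(k)$ states per layer and $O(1)$ possible transitions per state. We include every possible transition and give the unused ones weight zero, so the graph is fixed. $\square$

Lemma 2 loses a factor $n^{O(k)}$ at each scale, because it makes every set of $k$ variables uniform. Our main construction removes this extra logarithm from the exponent. It places short random linear codes on blocks of variables and cancels interactions among a few blocks.

**Lemma 3.** *Let $n=2^{m+1}t$ for integers $m,t\ge1$. There is a random normalized SPN with $O(n^3)$ arcs and $O(n)$-bit weights that is $2^{-mt}$-hidden and always has a sample of probability at least $2^{-98tm^2}$. The same bounds hold after any proper subset of the variables is summed out.*

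The proof of Lemma 3 follows the references.

### Approximation complexity

In both theorems below, $n$ is sufficiently large, $n^2\le Q\le2^{n/16}$, and $q=\log Q$.

**Theorem 1.** *For every marginal solver making at most $Q$ passes, there is a normalized SPN with $O(n^3)$ arcs and length at most $n^5$ such that*

$$\max_{\mathbf x}\mathcal S(\mathbf x)\ge2^{-980\,q\log(n/q)},$$

*while with probability at least $0.99$ the solver returns a sample of probability exactly $2^{-n}$.*

*Proof.* Let $m$ be the largest positive integer with $mn/2^{m+1}\ge2q$; the value $m=1$ qualifies. Since $m\le2\cdot2^{m/2}$, we have $2^{m/2}\le n/(2q)$. Thus $m\le2\log(n/q)\le q$. Let $t=\lceil n/2^{m+1}\rceil$. Maximality gives $mn/2^{m+1}<4q$, so $2q\le mt\le5q$. Also $n/2^{m+1}\ge2$, so $n':=2^{m+1}t$ lies between $n$ and $2n$.

Apply Lemma 3 on $n'$ variables and sum out $n'-n$ of them. The result is $Q^{-2}$-hidden and has length $O(n^4)$. Moreover, $98tm^2\le980\,q\log(n/q)$. Lemma 1 finishes the proof, because $(2n+2)/Q\le0.01$. $\square$

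**Theorem 2.** *There is a fixed graph with $O(nq\log n)$ arcs with the following property. For every marginal solver making at most $Q$ passes, some choice of weights gives a normalized SPN with maximum at least $2^{-O(q\log^2 n)}$, on which the solver returns a sample of probability exactly $2^{-n}$ with probability at least $0.99$.*

*Proof.* Lemma 2 with $k=\lceil4q\rceil$ gives an $O(Q^{-2}\log n)$-hidden SPN. Apply Lemma 1. $\square$

For polynomial $Q$, Thm. 2 forces a factor $2^{\Omega(|\mathcal S|/\log^2|\mathcal S|)}$. This exceeds the factor $2^{|\mathcal S|^\epsilon}$ of the NP-hardness results and is unconditional. Those results, however, apply to all polynomial-time algorithms, and ours apply to marginal solvers.

## Exact solvers

On the uniform distribution, Marginal Checking and Forward Checking can discard only single samples. The solver of Mei, Jiang, and Tu (2018) then makes $2^n$ passes, up to polynomial factors. An elementary argument shows how far the base can be lowered.

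**Theorem 3.** *(a) For every marginal solver making at most $(3/2)^n/(200n+200)$ passes, with $n$ sufficiently large, there is an SPN with $O(n)$ arcs on which the output has half the optimal value with probability at least $0.99$.*

*(b) For $s\ge3$, a deterministic marginal solver finds an exact solution for every SPN of length at most $s$ in $\lceil2s(3/2)^n\rceil$ passes.*

*Proof.* (a) Choose each $(g_i(0),g_i(1))$ independently and uniformly from $(1,0)$, $(0,1)$ and $(1,-1)$. Let $\mathcal S(\mathbf x)=2^{-n}(1+\prod_i g_i(x_i))$. Its maximum is $2^{1-n}$. Tracking the running product in $\{-1,0,1\}$ gives an SPN with $O(n)$ arcs and nonnegative weights. Each of $g_i(0)$, $g_i(1)$ and $g_i(0)+g_i(1)$ vanishes with probability $1/3$. So $\mathcal S$ is $(2/3)^n$-hidden, and Lemma 1 applies.

(b) A nonzero function has nonzero sum on at least $2^n$ of the $3^n$ subcubes. This follows by induction, since at least two of its restriction to $X_n=0$, its restriction to $X_n=1$, and their sum are nonzero. There are fewer than $e^{2s}$ pairs of functions defined by SPNs of length at most $s$. A list of $\lceil2s(3/2)^n\rceil$ random subcubes fails to separate a given pair with probability at most $e^{-2s}$. Some list therefore identifies the input function. $\square$

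## Approximate solvers

We first extend the lower bounds to solvers that also use parse trees. We then show that Thm. 1 is tight.

### Existing methods

A *parse tree* starts at the root and keeps one child of each sum and all children of each product. Its value is the product of its weights, and its leaves determine a sample. The $K$-Best Tree method (KBT) of Mei, Jiang, and Tu (2018) evaluates the samples of the $K$ best parse trees; $K=1$ is the Best Tree method. Normalized Greedy Selection (NG) follows, at each sum, the child of largest weighted total mass.

In a *tree call*, a solver names a MAP problem, which is reduced by MAP2MAX. It then receives either the output of NG or the set of samples of the $K$ best parse trees, for any $K$ it chooses. Ties are broken by a fixed order of the arcs.

**Corollary 1.** *Thm. 1 and Thm. 2 remain true for solvers making at most $Q$ passes and tree calls in total, with the bound on the maximum divided by 3.*

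*Proof.* Represent $U$ by a product $\mathcal D$ of $n$ sums. Each sum has four leaves of weight $1/4$, two copies of each indicator of its variable. Obtain $\mathcal S'$ from the hidden network $\mathcal S$ by replacing each leaf with a sum of four copies of weight $1/4$. The new network is $\frac23\mathcal D+\frac13\mathcal S'$.

Consider a call with $f$ query variables and evidence subcube $\mathcal X$, where $\mathcal S(\mathcal X)=U(\mathcal X)$. After the reduction, each tree through $\mathcal D$ has value $\frac23 4^{-f}U(\mathcal X)$. The trees through $\mathcal S'$ have total value $\frac13U(\mathcal X)$ and fall into groups of $4^f$ trees of equal value. So all trees through $\mathcal D$ come first, and they already produce every sample. NG also chooses $\mathcal D$ at the root. The answer thus does not depend on $\mathcal S$, and the proof of Lemma 1 applies with one subcube per call. $\square$

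### Halving method

The next lemma limits how heavy a hidden sample can be, for any reference distribution. Norms are taken under the uniform probability measure. We use the hypercontractive inequality (Bonami 1970; O'Donnell 2014) in the following form: the Fourier coefficients of any real function $f$ on $\{0,1\}^n$ satisfy

$$\sum_T2^{-|T|}\hat f(T)^2\le\|f\|_{3/2}^2.\tag{3}$$

**Lemma 4.** *Let $\nu$ be a distribution and $\mu$ a random distribution on $\{0,1\}^n$, with $\Pr[\mu(\mathcal X)\ne\nu(\mathcal X)]\le\delta$ for every subcube. For each integer $m\ge1$, with probability at least $1/2$,*

$$\frac{\max\mu}{\max\nu}\le2^n\Big(6e^{-n/2^{m+1}}+\sqrt6\,(6\delta)^{m/6}\Big).\tag{4}$$

*Proof.* Let $I_0=\mathbf X$. Form $I_j$ by keeping each variable of $I_{j-1}$ independently with probability $1/2$, independently of $\mu$. Let $A_j$ average a function over the variables outside $I_j$. Put $g=2^n(\nu-\mu)$ and $f_j=\max(A_jg,0)$. Let $D_j$ be the set where $A_jg\ne0$, and let $d_j=U(D_j)$. The hypothesis gives $\mathbb E\,d_j\le\delta$.

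We have $A_jg=A_jA_{j-1}g\le A_jf_{j-1}$, so $f_j\le\mathbf 1_{D_j}A_jf_{j-1}$. By Hölder's inequality,

$$\|f_j\|_{3/2}\le d_j^{1/6}\|A_jf_{j-1}\|_2=d_j^{1/6}Y_j^{1/2}\|f_{j-1}\|_{3/2},\tag{5}$$

where $Y_j=\|A_jf_{j-1}\|_2^2/\|f_{j-1}\|_{3/2}^2$, or $Y_j=0$ if $f_{j-1}=0$. The function $f_{j-1}$ depends only on $I_{j-1}$, and its Fourier coefficient at $T\subseteq I_{j-1}$ survives $A_j$ with probability $2^{-|T|}$. By Eq. 3, $\mathbb E[Y_j\mid\mu,I_0,\dots,I_{j-1}]\le1$. Hence $\mathbb E\prod_{j=1}^mY_j\le1$.

Also $\mathbb E\,2^{-|I_m|}=(1-2^{-m-1})^n$. By three uses of Markov's inequality, with probability at least $1/2$ we have

$$\prod_{j=1}^mY_j\le6,\qquad\frac1m\sum_{j=1}^md_j\le6\delta,\qquad2^{-|I_m|}\le6e^{-n/2^{m+1}}.$$

Let $R=2^n\max\nu$, so that $f_0\le R$. Eq. 5 and the arithmetic-geometric mean inequality give $\|f_m\|_1\le\|f_m\|_{3/2}\le R\sqrt6\,(6\delta)^{m/6}$. Now $\|f_m\|_1$ is the total variation distance between the marginals of $\mu$ and $\nu$ on $I_m$. Every atom of the latter marginal is at most $R2^{-|I_m|}$. Therefore $\max\mu\le R2^{-|I_m|}+\|f_m\|_1$, which gives Eq. 4. $\square$

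We combine this with the halving technique of exact learning (Littlestone 1988; Hegedűs 1995).

**Theorem 4.** *Let $n$ be sufficiently large, $s\ge n$, $s^2\le Q\le2^{n/16}$ and $q=\log Q$. A deterministic marginal solver making at most $Q$ passes achieves the factor*

$$\rho=9\cdot2^{\,n-q\log(n/q)/72}$$

*on every SPN of length at most $s$.*

*Proof.* One pass gives the total mass. If it is zero, every sample is optimal. Otherwise we normalize all later answers. Let $\delta=2Q^{-1/2}$. Let $\mathcal V$ initially contain the distributions of all nonzero SPNs of length at most $s$, so $|\mathcal V|\le e^s$. Repeat the following until $\mathcal V$ is empty, and then return the best sample evaluated.

1. If some subcube has no value shared by at least a $1-\delta$ fraction of $\mathcal V$, query it and delete the inconsistent candidates.
2. Otherwise let $\nu(\mathcal X)$ be the shared value for each $\mathcal X$. Evaluate a sample $\hat{\mathbf x}$ maximizing $\nu$, and delete all candidates for which $\hat{\mathbf x}$ achieves factor $\rho$.

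The true distribution can be deleted only in step 2, so the output achieves factor $\rho$.

Step 1 deletes at least a $\delta$ fraction of $\mathcal V$. In step 2, $\nu$ is a distribution. Indeed, since $3\delta<1$, some candidate agrees with $\nu$ on any given subcube and its two halves, so $\nu$ is additive.

Apply Lemma 4 to a uniform $\mu\in\mathcal V$, with $y=\log(n/q)\ge4$ and $m=\lfloor y/2\rfloor\ge y/4$. For large $n$ we have $6\delta\le2^{-q/3}$, so $(6\delta)^{m/6}\le2^{-qy/72}$. Also $n/2^{m+1}\ge q2^{y/2}/2\ge qy/2$. The right side of Eq. 4 is thus at most $\rho$. All but a $\delta$ fraction of the candidates satisfy $\mu(\hat{\mathbf x})=\max\nu$. So step 2 deletes at least a fraction $1/2-\delta\ge\delta$.

The number of passes is therefore at most $s/\delta+2\le Q$. $\square$

## Conclusion

For SPNs on $n$ binary variables with length bound $s\ge n^5$, and budgets $s^2\le2^q\le2^{n/16}$, Thm. 1 and Thm. 4 show that the best factor for marginal solvers is

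$$2^{\,n-\Theta(q\log(n/q))}.$$

This holds for deterministic solvers and for randomized solvers that succeed with probability $1/2$. With polynomially many passes, no pruning or ordering rule based on marginals improves the greedy guarantee $2^n$ by more than $n^{O(\log n)}$, even with calls to KBT.

These are worst-case results, so they do not conflict with good performance on learned networks. They do not cover passes with real-valued indicators, or methods such as Argmax-Product (Conaty, Mauá, and de Campos 2017) that use the internal nodes in other ways. We do not know whether a marginal solver can attain the factor of Thm. 4 in polynomial time.

## References

Alon, N.; Goldreich, O.; and Mansour, Y. 2003. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*.

Anari, N.; Gao, R.; and Rubinstein, A. 2024. Parallel sampling via counting. In *STOC*. arXiv:2408.09442.

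Bonami, A. 1970. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*.

Conaty, D.; Mauá, D. D.; and de Campos, C. P. 2017. Approximation complexity of maximum a posteriori inference in sum-product networks. In *UAI*.

Darwiche, A. 2003. A differential approach to inference in Bayesian networks. *JACM*.

de la Higuera, C., and Oncina, J. 2011. Finding the most probable string and the consensus string: An algorithmic study. In *IWPT*.

Hegedűs, T. 1995. Generalized teaching dimensions and the query complexity of learning. In *COLT*.

Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*.

Mei, J.; Jiang, Y.; and Tu, K. 2018. Maximum a posteriori inference in sum-product networks. In *AAAI*. arXiv:1708.04846.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

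Poon, H., and Domingos, P. 2011. Sum-product networks: A new deep architecture. In *UAI*.

Shorvon, M.; Mallmann-Trenn, F.; and Watson, D. S. 2026. Probably approximately correct maximum a posteriori inference. arXiv:2601.16083.

## Proof of Lemma 3

*Proof.* Recall that $n=2^{m+1}t$. Set $\ell=2m+4$, $L=2^\ell$ and $\Lambda=L^{8t}$. Choose, independently and uniformly, an order of the variables, a sample $\mathbf z$, and a nonzero vector $a_i\in\mathbb F_2^\ell$ for each variable $X_i$.

**Blocks and labelings.** At depth $j\in\{0,\dots,m\}$, cut the ordered variables into $2^{j+1}t$ consecutive blocks of equal size. The first $2t$ blocks form the *guard*, and the others are *free*. For a block $b$ and a label $\sigma\in\mathbb F_2^\ell$, let $P_b^\sigma$ be the point mass at the assignment $x_i=z_i+\langle a_i,\sigma\rangle$, $X_i\in b$, with arithmetic in $\mathbb F_2$. For the extra label $*$, let $P_b^*=U_b$.

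A *labeling* $\tau$ gives label 0 to the guard blocks and arbitrary labels to the free blocks. Its *rank* is the number of free blocks not labeled $*$. Let $E_{j,r}$ be the sum of $\prod_bP_b^{\tau(b)}$ over all depth-$j$ labelings of rank $r$, and put

$$M_j=\sum_{r<t}E_{j,r},\qquad W_j=\sum_{r<4t}E_{j,r}.$$

At depth 0 all blocks are in the guard, so $M_0$ is the point mass at $\mathbf z$.

Take a depth-$(j-1)$ labeling of rank $r<t$, and copy each label to both halves of its block. This gives a depth-$j$ labeling of rank $2t+2r<4t$ with the same product. The map is injective, so

$$W_j-M_{j-1}\ge0.\tag{6}$$

**Lowering the rank.** Fix $j\ge1$ and a subcube $\mathcal X$. Define

$$u_b=\frac{\sum_{\sigma\in\mathbb F_2^\ell}P_b^\sigma(\mathcal X)}{L\,U_b(\mathcal X)}\quad(b\text{ free}),\qquad\kappa=\prod_{b\text{ in guard}}P_b^0(\mathcal X)\prod_{b\text{ free}}U_b(\mathcal X).$$

Then $E_{j,r}(\mathcal X)=\kappa L^re_r(u)$, where $e_r$ is the elementary symmetric polynomial of degree $r$. With $T$ ranging over sets of free blocks, we get $W_j(\mathcal X)=\kappa\,p(u)$ for

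$$p(u)=\sum_{|T|<4t}L^{|T|}\prod_{b\in T}u_b=\sum_{|T|<4t}L^{|T|}\sum_{T'\subseteq T}\prod_{b\in T'}(u_b-1).$$

Let $\tilde p$ keep only the terms with $|T'|<t$. It is symmetric and multilinear of degree below $t$. Thus $\tilde p=\sum_{r<t}w_{j,r}L^re_r$, where the numbers $w_{j,r}$ do not depend on $\mathcal X$. Summing the absolute values of all coefficients gives

$$|w_{j,r}|\le\sum_{i\le4t}\binom ni(3L)^i\le\Big(3L\cdot\frac{en}{4t}\Big)^{4t}=(3e2^{m-1}L)^{4t}\le\Lambda.\tag{7}$$

Define $G_j=W_j-\sum_{r<t}w_{j,r}E_{j,r}$, so that $G_j(\mathcal X)=\kappa\,(p(u)-\tilde p(u))$. Then

$$G_j(\mathcal X)\ne0\ \Longrightarrow\ \kappa\ne0\text{ and at least }t\text{ free blocks have }u_b\ne1.\tag{8}$$

In particular, $G_j$ has total mass zero, because every $u_b$ equals 1 on the whole cube.

**The distribution.** By Eq. 6 and Eq. 7, the function

$$R_j=(W_j-M_{j-1})+\sum_{r<t}(\Lambda-w_{j,r})E_{j,r}$$

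is nonnegative. It satisfies $M_{j-1}+R_j=\Lambda M_j+G_j$.

At depth $m$, every block is one variable. Since $a_i\ne0$, we have $\sum_{\sigma\in\mathbb F_2^\ell}P_b^\sigma=LU_b$. Hence $M_m=\alpha P$, where $P$ is uniform on the subcube fixing the $2t$ guard variables to $\mathbf z$, and $\alpha=\sum_{r<t}\binom{n-2t}{r}L^r\le\Lambda$. The function $H=4^tU-P$ is nonnegative. Put $Z=4^t\alpha\Lambda^m$ and

$$\mathcal S=\frac1Z\Big(M_0+\sum_{j=1}^m\Lambda^{j-1}R_j+\alpha\Lambda^mH\Big).\tag{9}$$

Multiplying the identity for $R_j$ by $\Lambda^{j-1}$ and summing over $j$ gives

$$\mathcal S=U+\frac1Z\sum_{j=1}^m\Lambda^{j-1}G_j.\tag{10}$$

So $\mathcal S$ is a distribution. By Eq. 9, $\mathcal S(\mathbf z)\ge1/Z$, and

$$\log Z\le2t+8t(2m+4)(m+1)\le98tm^2.$$

**Hiding.** Let $I$ be the set of variables fixed by $\mathcal X$. Fix a depth $j\ge1$ and the positions of a set $T$ of $t$ free blocks. If the vectors $a_i$ of the variables in $I\cap b$ are linearly independent, then $u_b=1$. Any $r$ of our random vectors are dependent with probability at most $2^r/L$. This is trivial for $r>\ell$, and otherwise follows from the bound $\sum_{i<r}(2^i-1)/(L-1)$.

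Condition on the order of the variables, and let $\Gamma$ be the set of guard variables. The sample $\mathbf z$ and the vectors in different blocks are independent. So the probability that $\kappa\ne0$ and $u_b\ne1$ for all $b\in T$ is at most

$$2^{-|I\cap\Gamma|}\prod_{b\in T}\frac{2^{|I\cap b|}}{L}=L^{-t}\prod_{X_i\in I}\phi(\text{position of }X_i).$$

Here $\phi$ equals $1/2$ on the $2t$ guard blocks, $2$ on the $t$ blocks of $T$, and $1$ elsewhere. Its mean over all positions is exactly 1.

The positions of $I$ form a uniformly random set of size $|I|$. Maclaurin's inequality says that the average product over such sets is at most the $|I|$-th power of the mean. The unconditional probability is therefore at most $L^{-t}$. By Eq. 8, Eq. 10 and a union bound,

$$\Pr[\mathcal S(\mathcal X)\ne U(\mathcal X)]\le\sum_{j=1}^m\binom{2^{j+1}t}{t}L^{-t}\le2\Big(\frac{e2^{m+1}}{L}\Big)^t=2\Big(\frac e8\Big)^t2^{-mt}\le2^{-mt}.$$

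**Size.** It remains to compute Eq. 9 without subtraction. There are fewer than $2n$ blocks over all depths. For a block with more than one variable, $P_b^\sigma$ is the product of the nodes with the same label for its halves. All these nodes take $O(nL)$ arcs.

At depth $j\ge1$, group the blocks into sibling pairs. Call one of the first $2t$ pairs *regular* if both its labels are 0. Call a later pair regular if its labels are equal. Among the labelings of rank below $4t$, those copied from $M_{j-1}$ are exactly those whose pairs are all regular. So $R_j$ is a sum over labelings of rank below $4t$, with nonnegative coefficients that depend only on the rank and on whether all pairs are regular.

For each free pair, classify its label choices by their regularity and their number of labels other than $*$. The sum over each class takes $O(L)$ arcs. The only part with more than $O(L)$ terms is $\sum_{\sigma\ne\sigma'}P_b^\sigma P_{b'}^{\sigma'}$, which we compute from prefix and suffix sums over $\sigma'$. We then scan the pairs, recording the rank so far and whether all pairs so far are regular. This takes $O(t)$ arcs per pair. Finally, $H$ is a weighted sum of $2t$ products, indexed by the first guard variable that differs from $\mathbf z$.

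The total is $O(nL+nt)=O(n^3)$ arcs, since $L\le4n^2$. All weights and node masses have $O(tm^2)=O(n)$ bits.

Summing out variables preserves normalization and hiding, and cannot decrease the maximum. MAP2MAX performs it without adding arcs. In our network, it multiplies each weight by at most two node masses other than 1, so the weights still have $O(n)$ bits. $\square$
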